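# Tight Linear Programming Bounds for Max Robust Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Slope Problem is a parametric max flow problem whose solution approximates Max Robust Flow against an interdictor with one budget. Its known guarantee involves a constant $\rho$ that tends to $1-1/e$. We determine how far this guarantee can be improved. (1) The constant can be raised to $8/9$. More precisely, if some flow of value 1 has robust value $\beta$, then the Slope Problem achieves $\varphi(\beta)$, which is $4\beta^2/(1+\beta)^2$ for $\beta\le 1/3$ and $(9\beta-1)/8$ for $\beta\ge 1/3$. (2) No method that computes a flow on arcs and allows an arbitrary path decomposition has a better guarantee. (3) Up to an arbitrarily small error, no polynomial-size linear program in which the capacities enter linearly can certify a better guarantee. The lower bounds hold for unit removal costs and need no complexity assumption. They do not rule out polynomial algorithms of other kinds.

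## 1 Introduction

A network is a directed graph $G=(V,E)$ with $m$ arcs, source $s$, sink $t$, capacities $c_e\ge0$, *removal costs* $r_e>0$, and a *budget* $B>0$. A *flow* $y$ puts an amount $y_P\ge 0$ on each $s$–$t$ path $P$ within the capacities, and has value $\mathrm{val}(y)=\sum_P y_P$. An *attack* is a vector $\mu\in[0,1]^E$ with $r^T\mu\le B$, and it destroys $\sum_P y_P\max_{e\in P}\mu_e$ units of flow. Write $z(y)$ for the most that an attack can destroy. The *robust value* of $y$ is $\mathrm{Rval}(y)=\mathrm{val}(y)-z(y)$, and its *surviving fraction* is $\mathrm{Rval}(y)/\mathrm{val}(y)$. *Max Robust Flow* (MRF) asks for the largest robust value $\mathrm{OPT}(c)$.

When $r\equiv1$ and $B$ is an integer, the attacks form an integral polytope and the destroyed amount is convex in $\mu$. Some best attack then deletes whole arcs, and we get the classical model. It is polynomial for $B=1$ [2]. It is NP-hard when $B$ is part of the input [11], and also for each fixed $B\ge2$ [15]. The known approximation ratios are linear in $B$ [3, 4], and Matuschke [15] lists approximability as an open question.

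A different kind of guarantee uses the surviving fraction in place of $B$. Extending a theorem of Bertsimas, Nasrabadi and Stiller [5], McCormick, Oriolo and Peis [16] solve a parametric max flow problem, the *Slope Problem*, in strongly polynomial time. They show that any path decomposition $y$ of its solution satisfies
$$\mathrm{Rval}(y)\ \ge\ \mathrm{val}(y^*)-\frac{z(y^*)}{\rho},\qquad \rho=1-\Big(1-\frac1\kappa\Big)^{\kappa}. \tag{1}$$
Here $y^*$ is an optimal flow and $\kappa$ is the largest number of arcs on a path. The constant $\rho$ is at most $3/4$ once $\kappa\ge2$, and it tends to $1-1/e$. This limit is the familiar threshold for maximum coverage, so one might expect it to be the right constant.

We show that the right constant is $8/9$, and that the whole trade-off is given by the curve
$$\varphi(\beta)=\begin{cases}\dfrac{4\beta^2}{(1+\beta)^2}&\text{if }0\le\beta\le 1/3,\\[2mm] \dfrac{9\beta-1}{8}&\text{if }1/3\le\beta\le1.\end{cases}$$

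1. *An exact guarantee.* If any flow $y'$ has surviving fraction $\beta$, then $\mathrm{Rval}(y)\ge\varphi(\beta)\,\mathrm{val}(y')$. Thus (1) holds with $\rho=8/9$ for all $\kappa$. For long paths, (1) gives nothing when $\beta\le1/e$, and gives an approximation ratio of about $0.418$ at $\beta=1/2$. The new ratio is positive for all $\beta>0$, and is $7/8$ at $\beta=1/2$ (Section 3).

2. *Tight networks.* For every rational $\beta\in(0,1)$ there is a three-node network on which the algorithm attains exactly $\varphi(\beta)$. On this network every flow on arcs, however it is computed, has a path decomposition that does no better (Section 4).

3. *A lower bound for all small linear programs.* The Slope Problem is an LP with $3m+1$ inequalities whose value is a lower bound on $\mathrm{OPT}(c)$. We show that no such LP of polynomial size guarantees $\varphi(\beta)+\varepsilon$, for any fixed $\beta\in(0,1)$ and $\varepsilon>0$. The LP may depend in any way on the graph, the costs and the budget, but the capacities must enter it linearly (Section 5).

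Finally, we recover a ratio from [4] and show that the constant $8/9$ needs a single budget (Section 6).

## 2 The Slope Problem

The Slope Problem for MRF is
$$\mathrm{sp}(c)=\max\{\mathrm{val}(x)-B\lambda\ :\ \lambda\ge0,\ x\text{ an }s\text{–}t\text{ flow on arcs},\ 0\le x_e\le\min(c_e,\lambda r_e)\}. \tag{SP}$$
Call $(S,A)$ a *plan* if $S$ is an $s$–$t$ cut and $A\subseteq S$. The Max Flow/Min Cut Theorem gives
$$\mathrm{sp}(c)=\max_{\lambda\ge0}\ \min_{(S,A)}\ \big[c(S\setminus A)+\lambda(r(A)-B)\big]. \tag{2}$$
Let $\mathrm{cov}_y(A)$ be the amount that flow $y$ sends on paths meeting $A$. Every other path uses an arc of $S\setminus A$, and so
$$\mathrm{val}(y)-\mathrm{cov}_y(A)\le c(S\setminus A). \tag{3}$$

We need two known facts, which we prove for completeness. The first is in [16] as an inequality, and the reverse inequality is argued for unit costs in [4]. The second is the two-cut decomposition of Burch et al. [7].

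**Lemma 1.** *Every path decomposition $y$ of an optimal solution $(x,\lambda)$ of (SP) has $\mathrm{Rval}(y)=\mathrm{sp}(c)$.*

*Proof.* An attack $\mu$ destroys at most $\sum_e\mu_ex_e\le\lambda B$. It remains to find an attack that destroys $\lambda B$, and we may assume that $\lambda>0$.

Since decreasing $\lambda$ does not help, some plan attaining the minimum in (2) at $\lambda$ has $r(A)\ge B$. Then $S$ is a min cut and $x$ is a max flow for the capacities $\min(c_e,\lambda r_e)$. Hence $x_e=\lambda r_e$ on $A$, each path of the decomposition crosses $S$ once, and no cycle of the decomposition meets $S$. Putting $\mu_e=B/r(A)$ on $A$ destroys $\lambda B$. □

**Lemma 2.** *Either $\mathrm{sp}(c)=c(S\setminus A)$ for a plan with $r(A)\le B$, or there are two plans with $r(A_1)<B<r(A_2)$ such that*
$$\mathrm{sp}(c)=(1-p)\,c(S_1\setminus A_1)+p\,c(S_2\setminus A_2),\qquad (1-p)\,r(A_1)+p\,r(A_2)=B .$$

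*Proof.* The LP dual of (2) minimizes the expectation of $c(S\setminus A)$ over distributions on plans, subject to the expectation of $r(A)$ being at most $B$. It has two constraints besides non-negativity, so a basic optimal solution has one of the two stated forms. □

## 3 The Exact Guarantee

**Earlier roundings.** The proof of (1) in [16] rounds an arbitrary fractional attack, and so pays the general price for coverage problems. Lemma 2 says that we only need to round a mixture of two attacks. Bertsimas, Nasrabadi and Orlin [4] use the two cuts to get ratios that depend on $B$. The constant $8/9$ is also known from budgeted coverage in bipartite graphs [8], where a similar two-sided trade-off appears.

Our rounding tool is the pipage step of Ageev and Sviridenko [1], used as in [16].

**Lemma 3.** *For every flow $y$ and attack $\mu$ we have $z(y)\ge\Phi(\mu):=\sum_P y_P\big(1-\prod_{e\in P}(1-\mu_e)\big)$.*

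*Proof.* Suppose that $\mu_e$ and $\mu_f$ are both fractional. Adding $\epsilon/r_e$ to $\mu_e$ and subtracting $\epsilon/r_f$ from $\mu_f$ preserves the cost, and $\Phi$ is convex in $\epsilon$. So we can make one of the two coordinates integral without decreasing $\Phi$. Once at most one coordinate is fractional, $\Phi(\mu)$ equals the amount that $\mu$ destroys. □

**Theorem 1.** *Let $y'$ be any flow of positive value, with surviving fraction $\beta$. Then*
$$\mathrm{sp}(c)\ \ge\ \varphi(\beta)\,\mathrm{val}(y')\ \ge\ \mathrm{val}(y')-\tfrac98\,z(y').$$

*Proof.* Scale so that $\mathrm{val}(y')=1$, and put $z=z(y')=1-\beta$. In the first case of Lemma 2, (3) gives $\mathrm{sp}(c)\ge\beta\ge\varphi(\beta)$.

In the second case write $r(A_i)=b_iB$ and $a_i=\mathrm{cov}_{y'}(A_i)$, and define
$$u=b_2-1>0,\qquad q=\frac{1-b_1}{b_2}\ \le\ p=\frac{1-b_1}{b_2-b_1}.$$
By (3) we have $\mathrm{sp}(c)\ge1-(1-p)a_1-pa_2$. We apply Lemma 3 to two attacks.

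The first attack puts $1/b_2$ on every arc of $A_2$. It shows that $a_2\le(1+u)z$. Since also $a_2\le1$, we get $a_2-z\le\min(uz,\beta)$.

The second attack puts $1$ on $A_1$ and $q$ on $A_2\setminus A_1$. At least $a_2-a_1$ units of flow meet $A_2$ but not $A_1$, so $(1-q)a_1+qa_2\le z$.

Now put
$$w=\frac{p-q}{1-q}=\frac{b_1(1-b_1)}{u^2+u+b_1(1-b_1)}.$$
Since $0\le b_1(1-b_1)\le1/4$, we have $0\le w\le 1/(1+2u)^2$. Also
$$(1-p)a_1+pa_2=(1-w)\big[(1-q)a_1+qa_2\big]+wa_2\le z+w(a_2-z).$$
Therefore
$$\mathrm{sp}(c)\ \ge\ \beta-\frac{\min(uz,\beta)}{(1+2u)^2}. \tag{4}$$

The function $u/(1+2u)^2$ increases up to $u=1/2$, where it equals $1/8$, and then decreases. Thus the subtracted term in (4) is at most $z/8$. For $0<\beta<1$ it is largest at
$$u_\beta=\min\Big(\frac12,\ \frac{\beta}{1-\beta}\Big),$$
and substituting this value gives $\varphi(\beta)$. For $\beta\in\{0,1\}$ the term vanishes. □

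By Lemma 1, the flow returned by the algorithm of [16] has this guarantee.

## 4 Tight Networks

Both of our lower bounds use the same construction. It makes every step of the last proof tight, with $b_1=1/2$. Its smallest case is modeled on the three-node examples of [4].

**Parameters.** Fix $\beta\in(0,1)$ and a rational $u$ with $0<u\le u_\beta$. Define
$$z=1-\beta,\qquad p=\frac1{1+2u},\qquad a_2=(1+u)z\le1,\qquad a_1=pa_2 .$$
Direct substitution gives
$$\frac{1-p}2+p(1+u)=1, \tag{5}$$
$$\varphi_u:=1-a_2+(1-p)(a_2-a_1)=\beta-\frac{zu}{(1+2u)^2}. \tag{6}$$
Thus $\varphi_u$ is continuous in $u$, and equals $\varphi(\beta)$ at $u=u_\beta$.

Choose a positive integer $D$ such that $D/2$, $pD/2$, $(1+u)D$ and $p(1+u)D$ are integers. For an integer $N\ge1$ put $B=ND$ and $M=\lceil(1+u)B/(a_2-a_1)\rceil$.

**The network $G_N$.** The nodes are $s$, $t$, and two sets $L$ and $L'$ of size $N$. All removal costs are 1. Arcs come in *bundles* of parallel arcs, which share the bundle's capacity equally. The capacities depend on a probability distribution $H$ on $L\times L'$ with uniform marginals. For $i\in L$ and $j\in L'$ the bundles are:

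| Bundle | Ends | Number of arcs | Total capacity |
|---|---|---|---|
| left | $s\to i$ | $D/2$ | $a_1/N$ |
| right | $j\to t$ | $(1+u)D$ | $a_2/N$ |
| light | $i\to j$ | $M$ | $a_1H(i,j)$ |
| light | $s\to j$ | $M$ | $(a_2-a_1)/N$ |
| light | $s\to t$ | $M$ | $1-a_2$ |

Each $s$–$t$ node sequence contains exactly one light bundle. Let $y^*$ send that bundle's capacity along the sequence, split evenly over all choices of parallel arcs. Then $y^*$ saturates every arc and has value 1.

Write a bar for the average of a vector. Call $H$ *$\omega$-mixing* if
$$\sum_{i,j}H(i,j)\,\alpha_i\gamma_j\ \ge\ \bar\alpha\bar\gamma-\omega\qquad\text{for all }\alpha\in[0,1]^L,\ \gamma\in[0,1]^{L'} .$$

**Lemma 4.** *The flow $y^*$ is optimal. If $H$ is $\omega$-mixing, then $\beta-\omega\le\mathrm{Rval}(y^*)\le\beta$.*

*Proof.* Rval is a minimum of non-decreasing linear functions of $y$, and it is invariant under permuting the arcs of a bundle. Averaging over these permutations gives an optimal flow that splits evenly. The light capacities force this flow to be at most $y^*$ on every path, so $y^*$ is optimal.

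Each right arc carries $z/B$, and no path has two of them. Deleting $B$ right arcs thus shows that $\mathrm{Rval}(y^*)\le\beta$.

Now take any integral attack. Suppose that it deletes a fraction $\alpha_i$ of left bundle $i$, a fraction $\gamma_j$ of right bundle $j$, and $n_0$ light arcs. The budget gives $\bar\alpha/2+(1+u)\bar\gamma+n_0/B\le1$. A light arc carries at most $1/M$, so the attack destroys at most
$$a_1\bar\alpha+a_2\bar\gamma-a_1\sum_{i,j}H(i,j)\alpha_i\gamma_j+\frac{n_0}M\ \le\ a_1\bar\alpha+(a_2-a_1\bar\alpha)\bar\gamma+\frac{n_0}M+\omega .$$
Put $\gamma'=(1-\bar\alpha/2)/(1+u)$, so that $\gamma'\ge\bar\gamma+n_0/((1+u)B)$. By the choice of $M$, replacing $\bar\gamma$ by $\gamma'$ adds at least $n_0/M$ to the right side. The loss is therefore at most
$$a_1\bar\alpha+(a_2-a_1\bar\alpha)\gamma'+\omega\ =\ z+\bar\alpha\big(a_1(1-\gamma')-z/2\big)+\omega .$$
Finally, $1-\gamma'\le(u+\frac12)/(1+u)$, and so $a_1(1-\gamma')\le z/2$. □

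**Theorem 2.** *For every rational $\beta\in(0,1)$ there is a three-node acyclic network, with unit removal costs and an integer budget, such that:*

*(i) an optimal flow has value 1 and robust value $\beta$;*

*(ii) every flow on arcs has a path decomposition of robust value at most $\varphi(\beta)$;*

*(iii) every path decomposition of every optimal solution of (SP) has robust value exactly $\varphi(\beta)$.*

*Proof.* Take $u=u_\beta$ and $N=1$, so that $H$ is $0$-mixing. Contract the bundle $i\to j$ into a node $v$. The proof of Lemma 4 still applies, since the left bundle imposes the same bound $a_1$ as the contracted one. This gives (i).

For (ii), let $x$ send $X$ units through $v$, of which $X_1$ arrive on the left bundle. Let $A_1$ be the $(1-p)D/2$ most loaded left arcs, and $A_2$ the $p(1+u)D$ most loaded right arcs. By (5) these are $B$ arcs in total. Also $x(A_1)\ge(1-p)X_1$ and $x(A_2)\ge pX$.

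Decompose $x$ so that as little flow as possible uses both $A_1$ and $A_2$. Deleting these arcs then destroys $\min(X,\,x(A_1)+x(A_2))$. At most $(1-p)(X-X_1)\le(1-p)(a_2-a_1)$ units survive through $v$, and at most $1-a_2$ units survive on $s\to t$. By (6) the total is at most $\varphi(\beta)$.

By (ii) and Lemma 1 we have $\mathrm{sp}(c)\le\varphi(\beta)$. Theorem 1 gives equality, and Lemma 1 gives (iii). □

For example, take $\beta=1/3$ and scale the capacities by 24. From $s$ to $v$ there are two arcs of capacity 6 and twelve of capacity 1. From $v$ to $t$ there are six arcs of capacity 4, and $B=4$. The optimal flow sends 24 units and keeps 8 of them. The Slope Problem has $\lambda=3$ and value $6=24-\frac98\cdot16$. So $8/9$ is the best constant in (1) for every $\kappa\ge2$.

## 5 Linear Programs of Polynomial Size

Theorem 2 leaves room for a larger LP, say one with variables for subpaths or for pairs of arcs. We now show that no polynomial number of extra constraints improves the certified guarantee.

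**Linear models.** Fix $G$, $r$ and $B$. A *linear model* is a system of linear equations and inequalities in the capacities $c$, any auxiliary variables $\xi$, and a scalar $v$. Its *size* is the number of inequalities. It is *safe* if every solution with $c\ge0$ has $v\le\mathrm{OPT}(c)$. Its *bound* at $c$ is the supremum of $v$ over the solutions with this $c$.

The coefficients may depend arbitrarily on $G$, $r$ and $B$. They need not be efficiently computable, and the model need not produce a flow. By Lemma 1, (SP) is a safe linear model of size $3m+1$.

**Theorem 3.** *Fix $\beta\in(0,1)$ and $\varepsilon>0$. There is an infinite family of acyclic graphs with unit removal costs, integer budgets, and at most three arcs per path, with the following property. For every $K$, for all but finitely many members of the family, and for every safe linear model of size at most $m^K$, there are capacities $c$ such that:*

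*(i) an optimal flow has value 1 and robust value between $\beta-\varepsilon$ and $\beta$;*

*(ii) the bound of the model at $c$ is at most $\varphi(\beta)+\varepsilon$.*

Taking $\beta=1/3$ shows that no family of polynomial-size safe models certifies (1) with a constant $\rho>8/9$. Since $\varphi(\beta)/\beta\to0$ as $\beta\to0$, no such family approximates $\mathrm{OPT}(c)$ within a constant factor.

**Earlier lower bounds for LPs.** We use the factorization argument of Yannakakis [18], and follow the plan of Chan, Lee, Raghavendra and Steurer [9] for turning locally consistent distributions into a lower bound for all small LPs.

The theorems of [9] and the stronger ones of [13] hide a small hard instance among many idle variables. That does not work here, because the interdictor would spend the entire budget on the few arcs that carry flow. We need a hard instance that loads all variables equally. Lemma 6 supplies one, by relabeling a sparse graph at random instead of hiding it.

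### 5.1 Signed Graphs

A *signed graph* $F$ on $[n]$ has a sign $\tau_{ab}\in\{\pm1\}$ on each edge. An assignment $\sigma\in\{\pm1\}^n$ *violates* $ab$ if $\sigma_a\sigma_b\ne\tau_{ab}$. *Switching* by $\zeta\in\{\pm1\}^n$ multiplies each $\tau_{ab}$ by $\zeta_a\zeta_b$. A *copy* of $F$ is obtained by permuting the vertices and then switching.

The *lift* of $F$ has vertex set $[n]\times\{\pm1\}$, and joins $(a,\epsilon)$ to $(b,\epsilon\tau_{ab})$ for each edge $ab$ and sign $\epsilon$. Copies have isomorphic lifts. The spectrum of the lift is the union of the spectra of the unsigned and signed adjacency matrices of $F$ [6].

We use two published constructions.

- For each prime $\Delta-1\equiv1\pmod 4$ there are infinitely many $\Delta$-regular graphs, with girth tending to infinity, in which all eigenvalues other than one copy of $\Delta$ have absolute value at most $2\sqrt{\Delta-1}$ [14].
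- Every $\Delta$-regular graph has a signing whose signed adjacency matrix has spectral radius $O(\sqrt{\Delta\log^3\Delta})$ [6].

So for each $\omega>0$ there is a $\Delta$ and an infinite sequence of $\Delta$-regular signed graphs $F_0$, with girth tending to infinity, such that the random walk on each lift has all non-trivial eigenvalues in $[-\omega,\omega]$.

Write $\chi_T(\sigma)=\prod_{a\in T}\sigma_a$, and let $f=\sum_T\hat f(T)\chi_T$ be the Fourier expansion of a function on $\{\pm1\}^n$. The next lemma is a bounded-range form of the local distributions of [10, 12]. Both lemmas below are proved in the Appendix.

**Lemma 5.** *Fix $\eta>0$ and an integer $d\ge2$. There is an integer $\ell$ such that every signed graph $F$ of girth greater than $d^2\ell$ has distributions $\mathcal D_T$ on $\{\pm1\}^T$, for $|T|\le d$, with the following properties. Here $\pi_F(T)$ is the expectation of $\chi_T$ under $\mathcal D_T$.*

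*(a) If $T'\subseteq T$, then $\mathcal D_{T'}$ is the marginal of $\mathcal D_T$.*

*(b) Each edge $ab$ is violated with probability at most $\eta$ under $\mathcal D_{\{a,b\}}$.*

*(c) $\pi_F(T)=0$ if some vertex of $T$ is at distance more than $\ell$ from all other vertices of $T$.*

*(d) Switching $F$ by $\zeta$ multiplies $\pi_F(T)$ by $\chi_T(\zeta)$.*

Define the linear functional
$$\tilde{\mathbb E}_F f=\sum_{|T|\le d}\pi_F(T)\hat f(T).$$
By (a), if $f$ depends only on a set $T$ of at most $d$ variables, then $\tilde{\mathbb E}_Ff$ is its expectation under $\mathcal D_T$.

**Lemma 6.** *Fix $\eta,\delta>0$ and positive integers $\Delta\ge3$, $k$ and $K_1$. Put $d=2\max(k,5K_1+5)$, and take $\ell$ from Lemma 5. Let $F_0$ be a $\Delta$-regular signed graph on $[n]$ of girth greater than $d^2\ell$, where $n$ is large enough in terms of these constants. Then for any set $\mathcal H$ of at most $n^{K_1}$ non-negative functions on $\{\pm1\}^n$ there is a copy $F$ of $F_0$ such that*
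$$\tilde{\mathbb E}_Ff\ge-\delta$$
*for every non-negative linear combination $f$ of $\mathcal H$ that is at most 1 everywhere.*

### 5.2 Proof of Theorem 3

**The networks.** Choose $u\le u_\beta$ such that $\varphi_u\le\varphi(\beta)+\varepsilon/2$ and $p2^k$ is an integer for some $k\ge1$. Take the graphs $F_0$ above with $\omega=\varepsilon$. For $F_0$ on $[n]$, use the graph $G_N$ with
$$L=L'=([n]\times\{\pm1\})^k,\qquad N=(2n)^k,$$
where $L$ and $L'$ are disjoint copies of this set. It has $m=O(N^3)$ arcs.

For a copy $F$ of $F_0$, define $H_F$ as follows. Choose $i\in L$ uniformly, and obtain $j\in L'$ by taking one independent step of the random walk on the lift of $F$ in each coordinate. The transition matrix is a tensor power of a symmetric stochastic matrix, so its non-trivial eigenvalues also lie in $[-\varepsilon,\varepsilon]$. Hence $H_F$ has uniform marginals and is $\varepsilon$-mixing. By Lemma 4, the resulting capacities $c^F$ satisfy (i) for every copy $F$.

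**The attacks.** Given $\sigma\in\{\pm1\}^n$, the *pattern* of a node $((a_1',\epsilon_1),\dots,(a_k',\epsilon_k))$ is the vector $(\epsilon_1\sigma_{a_1'},\dots,\epsilon_k\sigma_{a_k'})$. Every pattern occurs equally often. Fix a set of $p2^k$ patterns, and let $L_\sigma\subseteq L$ and $L'_\sigma\subseteq L'$ be the nodes having these patterns. Each of these two sets has exactly $pN$ nodes.

Let $S_\sigma$ be the cut leaving $\{s\}\cup L_\sigma\cup L'_\sigma$. Let $A_\sigma\subseteq S_\sigma$ consist of the left bundles into $L\setminus L_\sigma$ and the right bundles out of $L'_\sigma$. By (5) we have $|A_\sigma|=B$. So (3) gives
$$\mathrm{OPT}(c)\le c(S_\sigma\setminus A_\sigma)\qquad\text{for all }c\ge0 . \tag{7}$$
Adding up the light bundles of the cut and using (6), we get
$$c^F(S_\sigma\setminus A_\sigma)=\varphi_u+a_1\,g_F(\sigma),\qquad g_F(\sigma):=H_F\big(L_\sigma\times(L'\setminus L'_\sigma)\big). \tag{8}$$

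A step from $i$ to $j$ changes the pattern only if $\sigma$ violates one of the $k$ edges used. Thus $g_F$ is an average of indicator functions, each of which depends on at most $2k$ variables and is bounded by the number of violated edges among $k$ given ones. Whenever $d\ge2k$, Lemma 5 gives
$$0\le\tilde{\mathbb E}_F\,g_F\le k\eta . \tag{9}$$

**The factorization.** Suppose that a safe model of size at most $m^K$ has a bound greater than $\varphi(\beta)+\varepsilon$ at $c^F$ for every copy $F$. Then for each $F$ it has a solution $(c^F,\xi^F,v^F)$ with $v^F\ge\varphi_u+\varepsilon/2$.

Add the inequalities $c\ge0$ to the model. By safety and (7), the affine function $c(S_\sigma\setminus A_\sigma)-v$ is non-negative on all solutions. Farkas' Lemma gives multipliers $h_\nu(\sigma)\ge0$ such that, on all solutions,
$$c(S_\sigma\setminus A_\sigma)-v=h_0(\sigma)+\sum_{\nu\ge1} h_\nu(\sigma)\,\mathrm{slack}_\nu(c,\xi,v),$$
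where $\nu\ge1$ runs over the inequalities. Evaluating this at $(c^F,\xi^F,v^F)$ and using (8) gives
$$f_F(\sigma):=a_1g_F(\sigma)-\frac\varepsilon2=\Big(v^F-\varphi_u-\frac\varepsilon2\Big)+h_0(\sigma)+\sum_{\nu\ge1} \mathrm{slack}_\nu(c^F,\xi^F,v^F)\,h_\nu(\sigma).$$

So every $f_F$ is a non-negative combination of the same family $\mathcal H$, made up of the constant 1 and the $h_\nu$. This family has at most $m^K+m+2\le n^{K_1}$ members, for an integer $K_1$ that does not depend on $n$. Also $f_F\le1$.

Apply Lemma 6 with $\eta=\varepsilon/(4k)$ and $\delta=\varepsilon/5$. Its hypotheses hold for all but finitely many $F_0$, and it gives a copy $F$ with $\tilde{\mathbb E}_Ff_F\ge-\varepsilon/5$. But (9) gives $\tilde{\mathbb E}_Ff_F\le-\varepsilon/4$, a contradiction. Hence some $c^F$ satisfies (ii). □

The same proof covers taking the best bound among polynomially many safe models of polynomial size, by pooling their families $\mathcal H$.

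## 6 Extensions

**A fixed number of failures:** If $r\equiv1$ and $B$ is an integer, then $u\ge1/B$ in the proof of Theorem 1. Now (4) gives
$$\mathrm{sp}(c)\ge\frac{4(B+1)}{(B+2)^2}\,\mathrm{OPT}(c).$$
For even $B$ this is the ratio proved in [4]. Thus that ratio and the curve $\varphi$ both come from (4).

**Multiple budgets:** In [16] the Slope Problem is extended to $k$ budgets, with one parameter for each. The constant $8/9$ does not carry over. Put $k\ge2$ bundles in series, each with $k$ arcs of capacity $1/k$, and let budget $i$ pay for deleting one arc of bundle $i$.

The relaxation maximizes $\mathrm{val}(x)-\sum_i\lambda_i$ with $x_e\le\lambda_i$ on bundle $i$. Its value is 0, because $\mathrm{val}(x)\le k\lambda_i$ for every $i$. The evenly split flow of value 1 has robust value $(1-1/k)^k$, and it is optimal by symmetry. So the value of this relaxation can satisfy the bound in (1) only if $\rho\le1-(1-1/k)^k$. This is $3/4$ for two budgets, and tends to $1-1/e$.

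**Other algorithms:** Theorem 2 concerns methods that leave the path decomposition free, and Theorem 3 concerns the values that LPs certify. Neither is an NP-hardness result. Indeed, an eigenvalue computation certifies the robust value of the instances in Section 5 up to $\varepsilon$. We leave open whether semidefinite programming, or any other polynomial method, beats $8/9$ on all networks.

## Appendix

### Proofs of Section 5

**Proof of Lemma 5.** Choose $\theta\in(0,1)$ with $\arccos(\theta^2)/\pi\le\eta$, and then $\ell\ge1$ with $d\theta^\ell\le1-\theta$. Call two distinct vertices *close* if their distance is at most $\ell$. By the girth condition, a close pair $a,b$ is joined by a unique path of length at most $\ell$. Let $\tau(a,b)$ be the product of its signs. Define
$$C_{aa}=1,\qquad C_{ab}=\begin{cases}\tau(a,b)\,\theta^{1+\mathrm{dist}(a,b)}&\text{if }a,b\text{ are close},\\0&\text{for all other }a\ne b.\end{cases}$$

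We claim that the principal submatrix $C_T$ is positive semidefinite when $|T|\le d$. Take the vertices of $T$ together with the short paths between its close pairs. This subgraph has fewer than $d^2\ell$ edges, so it is a forest.

Give the root of each tree an independent uniform sign. Give each child the sign of its parent times the sign of the edge, flipped independently with probability $(1-\theta)/2$. The correlation matrix $C'$ of these signs on $T$ is positive semidefinite. For a close pair it has entry $\tau(a,b)\theta^{\mathrm{dist}(a,b)}$, and its other off-diagonal entries have absolute value at most $\theta^\ell$.

Thus $C_T$ differs from $\theta C'+(1-\theta)I$ by a matrix with entries of absolute value at most $\theta^\ell$. That matrix has norm at most $d\theta^\ell\le1-\theta$, which proves the claim.

Let $\mathcal D_T$ be the distribution of the signs of a centered Gaussian vector with covariance $C_T$. Then (a) is immediate. An edge is violated with probability $\arccos(\theta^2)/\pi$, which gives (b). A vertex with no close partner in $T$ has a uniform sign independent of the others, which gives (c). Switching multiplies $C_{ab}$ by $\zeta_a\zeta_b$, which gives (d). □

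**Proof of Lemma 6.** Expectations and norms of functions on $\{\pm1\}^n$ refer to the uniform distribution. We use two standard forms of hypercontractivity [17, Chapter 9]:
$$\sum_T\vartheta^{|T|}\hat h(T)^2\le\|h\|_{1+\vartheta}^2\qquad\text{for }0<\vartheta\le1, \tag{10}$$
$$\mathbb E X^{2j}\le\big((2j)^d\,\mathbb EX^2\big)^j\qquad\text{for }X\text{ of degree at most }d\text{ and integers }j\ge1. \tag{11}$$

Put $j=d/2$, so that $n^{-j/5}\le n^{-K_1-1}$. Put $K_2=K_1+d+2$. Discard any zero function from $\mathcal H$, and scale the others so that $\mathbb Eh=1$. Call $h$ *flat* if $\max h\le n^{K_2}$.

Let $F$ be a random copy of $F_0$, given by a uniform permutation and an independent uniform switching $\zeta$. The main task is to prove that each flat $h$ satisfies
$$\Pr\big[\tilde{\mathbb E}_Fh<-\delta/2\big]\le3n^{-K_1-1}. \tag{12}$$

*Close pairs.* Which pairs are close in $F$ depends only on the permutation. Each vertex is in at most $\Lambda=\Delta^{\ell+1}$ close pairs.

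Fix a forest with $j$ edges on $[n]$, and reveal the positions of its at most $2j$ non-isolated vertices, parents before children. Each child is close to its parent with conditional probability at most $\Lambda/(n-2j)\le 2\Lambda/n$. Hence
$$\Pr[\text{all }j\text{ edges of the forest are close pairs}]\le(2\Lambda/n)^j. \tag{13}$$

*Influential variables.* Fix a flat $h$, and apply (10) with $\vartheta=1/\ln n$. Since $\mathbb Eh^{1+\vartheta}\le n^{K_2\vartheta}=e^{K_2}$, we get
$$\sum_{|T|\le d}\hat h(T)^2\le W:=e^{2K_2}(\ln n)^d .$$
Let $J$ be the set of vertices $a$ with $\sum_{T\ni a,\,|T|\le d}\hat h(T)^2>n^{-1/4}$. Then $|J|\le dWn^{1/4}$. Split $\tilde{\mathbb E}_Fh=X_0+X$, where $X_0$ collects the terms with $T\subseteq J$.

*The term $X_0$.* Let $J'$ be the set of vertices of $J$ that are close to another vertex of $J$. If $|J'|>d$, then the close pairs inside $J$ contain a forest with $j$ edges. By (13), this has probability at most $(2\Lambda|J|^2/n)^j\le n^{-j/5}$ for large $n$.

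If $|J'|\le d$, then Lemma 5(c) gives
$$X_0=\sum_{T\subseteq J'}\pi_F(T)\hat h(T).$$
This is the expectation, under $\mathcal D_{J'}$, of the function obtained by averaging $h$ over the variables outside $J'$. That function is non-negative, so $X_0\ge0$.

*The variance of $X$.* For a pair $\{a,b\}\not\subseteq J$ put
$$w_{ab}=\sum_{T\supseteq\{a,b\},\ |T|\le d}\hat h(T)^2\le n^{-1/4},$$
and put $w_{ab}=0$ for pairs inside $J$. The total weight is at most $d^2W$. Let $Z$ be the total weight of the close pairs.

If $T\not\subseteq J$ and $\pi_F(T)\ne0$, then $T$ contains a close pair with an end outside $J$. Since $|\pi_F(T)|\le1$, it follows that
$$\sum_{T\not\subseteq J,\ |T|\le d}\pi_F(T)^2\hat h(T)^2\le Z. \tag{14}$$

To bound $Z$, let $Y$ be the sum, over ordered $j$-tuples of pairwise disjoint close pairs, of the product of their weights. By (13) we have $\mathbb EY\le(2\Lambda d^2W/n)^j$.

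Suppose that $Z\ge(2\Lambda j+1)n^{-1/4}$, and choose the pairs of a tuple one at a time. The close pairs that meet those already chosen have total weight at most $2\Lambda jn^{-1/4}$. So weight at least $n^{-1/4}$ is available at each step, and $Y\ge n^{-j/4}$. Markov's inequality now gives, for large $n$,
$$\Pr\big[Z\ge(2\Lambda j+1)n^{-1/4}\big]\le\big(2\Lambda d^2Wn^{-3/4}\big)^j\le n^{-j/5}.$$

*The term $X$.* Fix a permutation with $Z<(2\Lambda j+1)n^{-1/4}$. By Lemma 5(d), $X$ is a multilinear polynomial of degree at most $d$ in $\zeta$. By (14) we have $\mathbb E_\zeta X^2\le Z$. Markov's inequality and (11) give, for large $n$,
$$\Pr_\zeta\big[|X|>\delta/2\big]\le\big(4(2j)^dZ/\delta^2\big)^j\le n^{-j/5}.$$
Adding the three failure probabilities proves (12).

*Conclusion.* By (12) and a union bound, some copy $F$ has $\tilde{\mathbb E}_Fh\ge-\delta/2$ for all flat $h\in\mathcal H$. Let $f=\sum_h\lambda_hh\le1$ with all $\lambda_h\ge0$. Then $\sum_h\lambda_h=\mathbb Ef\le1$, so the flat functions contribute at least $-\delta/2$ to $\tilde{\mathbb E}_Ff$.

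If $h$ is not flat, then $\lambda_hh\le f\le1$ forces $\lambda_h\le n^{-K_2}$. Also $|\hat h(T)|\le\mathbb Eh=1$ for all $T$, so $|\tilde{\mathbb E}_Fh|\le n^{d+1}$. These functions contribute at least $-n^{K_1-K_2+d+1}=-1/n$. Hence $\tilde{\mathbb E}_Ff\ge-\delta/2-1/n\ge-\delta$ for large $n$. □
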